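# EXACT BANDWIDTH CONDITIONS FOR CONSISTENCY OF THE MODE OF A SEQUENTIAL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper determines which monotone bandwidth sequences make the maximizer of the sequential kernel density estimate a consistent estimate of the mode. The density is assumed uniformly continuous, and the kernel belongs to a class of log-concave functions containing the normal density. For regularly decreasing bandwidths we also find the exact condition for almost sure convergence, which is strictly stronger.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with common density $f$. The estimate of Wolverton and Wagner [11] and Yamato [12] is

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\frac1{h_j^m}K\Big(\frac{x-X_j}{h_j}\Big).\tag{1.1}$$

A *sample mode* $\theta_n$ is any measurable choice of a maximizer of $\hat f_n$. The following assumptions are in force throughout.

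* The density $f$ is uniformly continuous and has a unique mode $\theta$.
* The positive numbers $h_n$ are nonincreasing and tend to zero.
* The kernel $K$ is a Lipschitz, log-concave probability density, and $K(0)-K(y)\ge c\|y\|^p$ near the origin for some $c,p>0$.

The normal, Epanechnikov, biweight and triangular kernels are admissible.

Yamato [12, Theorem 4] proved that $\theta_n\to\theta$ in probability when $n^{1/2}h_n^m\to\infty$, under conditions on the Fourier transform of $K$. (The limit is misprinted as $0$ in his (4.1).) Strong convergence of sequential density estimates was then studied by Davies [2], Deheuvels [3] and Devroye [4]. Mokkadem, Pelletier and Thiam [7] proved $\theta_n\to\theta$ almost surely for bandwidths varying regularly with index in $(-1/(m+4),0)$, under tail conditions on $f$, and obtained limit laws. For the nonsequential estimate of Parzen [8] with $m=1$, Romano [10] proved strong consistency of the mode when $nh_n/\log n\to\infty$. These results on the mode rest on uniform convergence of the density estimate. We know of no earlier result for $\theta_n$ in the range where that convergence fails.

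For $0<\alpha\le1$ consider the condition

$$(\log n)^{\alpha-1}\,h_n^m\sum_{j=1}^n\exp\Big\{\varepsilon(\log n)^\alpha\frac{h_n^m}{h_j^m}\Big\}\to\infty\quad\text{for every }\varepsilon>0.\tag{H$_\alpha$}$$

We prove that **$\theta_n\to\theta$ in probability if and only if $(\mathrm H_1)$ holds**. We also prove that **$(\mathrm H_{2/3})$ is sufficient for almost sure convergence**, and that it is necessary when

$$0<\liminf_{n\to\infty}n\Big(\frac{h_n}{h_{n+1}}-1\Big)\le\limsup_{n\to\infty}n\Big(\frac{h_n}{h_{n+1}}-1\Big)<\infty.\tag{1.2}$$

Necessity holds for each individual $f$. For example, let $h_n^m=n^{-1}\exp\{-(\log n)^\beta\}$ with $0<\beta\le1$. Then $\sup\hat f_n\to\infty$, yet $\theta_n\to\theta$ in probability exactly when $\beta<1$, and almost surely exactly when $\beta<2/3$.

For such bandwidths $\sup\hat f_n$ is a weighted scan statistic. Its first-order size for equal bandwidths is treated by Penrose [9] and by McDiarmid and Müller [6], and our first-order bounds follow their plan of combining exponential bounds with a division into cells. The first-order size need not depend on $f$, so locating the maximizer requires a finer comparison. For this we combine changes of scale with random deletion and insertion of points, two familiar devices of percolation theory. A phenomenon related to our necessity results appears in Bayramoglu [1]: under a Poisson approximation hypothesis, the midpoint of the smallest spacing has a nondegenerate limit law.

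In section 2 we separate the maximum of the estimate from its values away from $\theta$.

In section 3 we characterize consistency of $\theta_n$, and in section 4 we treat strong consistency.

In section 5 we compare these conditions with those needed for estimating $f$.

Our class of kernels contains Yamato's example but not his whole class. Signed kernels and kernels with a flat top are not treated. We also leave open the exact condition for strong consistency when (1.2) fails.

## 2. Height of the estimate away from the mode.

Multiplying $K$ by a constant does not change $\theta_n$. In sections 2–4 we therefore take $K(0)=1$ and put

$$\kappa=\int K,\qquad W_j=h_j^{-m},\qquad T_n(x)=\sum_{j\le n}W_jK\Big(\frac{x-X_j}{h_j}\Big),\qquad L=\log n.$$

Thus $\theta_n$ maximizes $T_n$, and $T_n$ is nondecreasing in $n$. We write $B(x,\delta)$ for an open ball. The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large.

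**THEOREM 1.** *Suppose that $(\mathrm H_\alpha)$ holds for some $\alpha\in(0,1]$. Let $\delta>0$ and $A=\{x:\|x-\theta\|\ge\delta\}$. Then there are numbers $\ell_n$, $U_n\in[1,n^2]$ and $\sigma_n\in(0,1]$ such that*

$$\ell_n/L^{1-\alpha}\to\infty,\qquad\log(1/\sigma_n)\le C(\log L+L/\ell_n^2),\tag{2.1}$$

$$P\{\sup_AT_n\ge U_n\}+P\{\sup T_n<(1+\sigma_n)U_n\}\le Ce^{-c\ell_n}.\tag{2.2}$$

We begin with some notation and three lemmas. A log-concave density has exponential tails, and $K(sy)\ge K(y)^s$ for $0<s<1$. Hence

$$1-K(y)\ge c\min(\|y\|,1)^p,\qquad K(sy)\ge K(y)+(1-s)K(y)(1-K(y)).\tag{2.3}$$

The truncated kernel $\tilde K=(K-n^{-3})_+$ vanishes for $\|y\|\ge r$, where $r=CL$, and it tends to $K$ in $L^1$. We call $B(X_j,rh_j)$ the *$j$-th ball*.

A *sample with subdensity $g$*, where $\int g\le1$, consists of independent points $Y_j$. Each lies in a set $E$ with probability $\int_Eg$ and is absent with probability $1-\int g$. Lowering $g$ amounts to deleting points independently. Given $W\ge W_n$, put

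$$w_j=W_j/W,\qquad Z_j(x)=w_j\tilde K\big((x-Y_j)/h_j\big)\in[0,1],$$

with $Z_j=0$ for an absent point. Unless another sample is named, $Y_j=X_j$, and then $0\le T_n/W-\sum_{j\le n}Z_j\le n^{-2}$. Note that $w_jh_j^m=1/W$.

For independent variables $\xi_j\in[0,M]$ and $y>0$, singling out one nonzero term gives

$$P\Big\{\sum_j\xi_j\ge y\Big\}\le P\Big\{\sum_j\xi_j\ge y-M\Big\}\sum_jP\{\xi_j>0\}.\tag{2.4}$$

**LEMMA 1.** *Let $B_1,\dots,B_k$ be disjoint Borel sets. Let the event $E_i$ depend only on the indices and positions of the points in $B_i$, and remain true when a point is added there. Then $P(\bigcap E_i^c)\le\prod P(E_i^c)$.*

PROOF. Draw in advance, independently for all $i,j$, the position that $X_j$ will take if it falls in $B_i$. The indicators $1\{X_j\in B_i\}$ form a union of independent multinomial families, so they are negatively associated (Joag-Dev and Proschan [5]). For such variables, the mean of a product of nonnegative nonincreasing functions of disjoint subfamilies is at most the product of the means. Apply this given the positions. The resulting factors are independent, and taking expectations finishes the proof. ∎

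**LEMMA 2.** *Let $\max(W_n,n/L)\le W\le n^2$ and $g\le f(\theta)$. Let $\Gamma$ be the cubic lattice of mesh $W^{-1/m}L^{-m-3}$, and let $\bar x$ be a lattice point nearest to $x$. With probability $1-O(n^{-5})$, for all $x$,*

$$\sum_{j\le n}Z_j(x)\le L^{m+2},\qquad\sum_{j\le n}|Z_j(x)-Z_j(\bar x)|\le C/L.$$

PROOF. Put $D(x)=\sum_j w_j1\{\|x-Y_j\|\le2rh_j\}$. Then $\log Ee^{D(x)}\le Cr^mn/W\le CL^{m+1}$. A ball of radius $2rh_j$ contains at most $Wh_j^mn^{o(1)}$ lattice points. By (2.4),

$$\sum_{x\in\Gamma}P\{D(x)\ge L^{m+2}\}\le n^{3+o(1)}\exp(-L^{m+2}+CL^{m+1}).$$

The two sums in the lemma are at most $D(\bar x)$ and $CL^{-m-3}D(\bar x)$ respectively, since $h_j\ge W^{-1/m}$. ∎

**LEMMA 3.** *Let $Z$ be a finite sum of independent variables with values in $[0,1]$. Put $\Psi(\lambda)=\log Ee^{\lambda Z}$ and $t_*=\inf_{\lambda>0}(L+\Psi(\lambda))/\lambda$. If $0<\gamma<1$ and $t_*\ge32/\gamma^2$, then*

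$$P\{Z\ge(1-\gamma)t_*\}\ge\tfrac12n^{-1+\gamma/4}.$$

PROOF. We use Cramér's change of measure. We have $\Psi''\le\Psi'$ and $EZ\le t_*\le\operatorname{ess\,sup}Z$. If $EZ\ge(1-\gamma/2)t_*$, Chebyshev's inequality suffices.

Otherwise choose $\lambda>0$ with $\Psi'(\lambda)=(1-\gamma/2)t_*$. Under the law tilted by $e^{\lambda Z}$, the variable $Z$ is within $\gamma t_*/4$ of this mean with probability at least $1/2$. So the required probability is at least $\frac12\exp\{\Psi(\lambda)-(1-\gamma/4)\lambda t_*\}$. Now use $\Psi\ge0$ and $\lambda t_*-\Psi(\lambda)\le L$. ∎

PROOF OF THEOREM 1. Put $W=\max(W_n,n/L)$. By $(\mathrm H_\alpha)$ we have $W=n^{1+o(1)}$.

A uniformly continuous density vanishes at infinity. We can therefore choose $0<a<a_1<a_2<b<f(\theta)$ with $f\le a$ outside $B(\theta,\delta/2)$, and a closed cube $B_0$ about $\theta$ on which $f\ge b$. Fix a small $\gamma>0$, depending only on these numbers and on $K$, and put $\eta=\gamma/20$. The constants in the symbol $O(\gamma)$ depend on neither $\gamma$ nor $n$.

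Let $J$ be the number of $j\le n$ with $W_j\le n^{1-\eta}$, so that $J\to\infty$. Write

$$S^0=\sum_{j\le J}Z_j,\qquad S=\sum_{J<j\le n}Z_j,\qquad\mu=\kappa J/W.$$

On $A$, the function $S$ depends only on the points outside $B(\theta,\delta/2)$. These form a sample with a subdensity $g\le a$.

*Step 1. The first $J$ terms.* By uniform continuity, $ES^0(x)=\mu(f(x)+o(1))$ uniformly in $x$. The summands are at most $Ln^{-\eta}$, and $\mu\le CL$. By Bernstein's inequality, a deviation of size $n^{-\eta/3}$ at a given point has probability at most $2\exp(-cn^{\eta/3}/L^2)$.

The Lipschitz constant of $S^0$ is at most $Cn^3$. Take a lattice of mesh $n^{-4}$, and use a union bound on $B_0$ and (2.4) on $A$. With probability $1-O(1/n)$,

$$\sup_AS^0\le(a+o(1))\mu+n^{-\eta/4},\qquad\inf_{B_0}S^0\ge(b-o(1))\mu-n^{-\eta/4}.\tag{2.5}$$

*Step 2. The level $\ell_n$.* Define

$$\varphi_j(\lambda)=h_j^m\int(e^{\lambda w_j\tilde K}-1),\qquad\Lambda=\sum_{J<j\le n}\varphi_j,\qquad t(\rho)=\inf_{\lambda>0}\frac{L+\rho\Lambda(\lambda)}\lambda,$$

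and $\ell(\rho)=\mu\rho+t(\rho)$. Put $t=t(b)$ and $\ell=\ell_n=\ell(b)$. The function $t(\rho)$ is concave and nondecreasing.

From $xe^{x/2}\le e^x-1\le xe^x$ for $x\ge0$ we get

$$\frac cW\sum_{j>J}e^{\lambda w_j/4}\le\frac{\Lambda(\lambda)}\lambda\le\frac\kappa W\sum_{j>J}e^{\lambda w_j}.\tag{2.6}$$

Also $\Lambda(\lambda)/\lambda$ is nondecreasing and at least $(n-J)W^{-1}\int\tilde K$. This lower bound, and the choice $\lambda=1$, give

$$\ell(b)-\ell(a)\ge(b-a)\frac{\kappa n}{2W},\qquad\ell\le CL.\tag{2.7}$$

In particular, error probabilities of order $n^{-c}$ can be absorbed in (2.2).

Suppose that $\ell<ML^{1-\alpha}$ along a subsequence. Then $L+b\Lambda(\lambda_0)\le ML^{1-\alpha}\lambda_0$ for some $\lambda_0$, and necessarily $\lambda_0\ge\lambda:=L^\alpha/M$. Hence $\Lambda(\lambda)/\lambda=O(L^{1-\alpha})$. By (2.7) we also have $n/W=O(L^{1-\alpha})$, which forces $W=W_n$. Since $\lambda w_j\to0$ uniformly for $j\le J$, (2.6) yields

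$$W_n^{-1}\sum_{j\le n}e^{\lambda w_j/4}=O(L^{1-\alpha}),$$

contrary to $(\mathrm H_\alpha)$. This proves the first part of (2.1).

*Step 3. First-order bounds.* If a variable $Z$ satisfies $\log Ee^{\lambda Z}\le\rho\Lambda(\lambda)$ for all $\lambda>0$, Markov's inequality gives

$$P\{Z\ge y\}\le n^{-1-\gamma}\qquad\text{for }y>(1+\gamma)t(\rho).\tag{2.8}$$

This applies to $S(x)$ when the subdensity is at most $\rho$.

Let $Q$ be the closed cube about $0$ of side $rn^{-(1-\eta)/m}$, and let $Q^+=3Q$. The volume of $Q$ is $|Q|=n^{-1+\eta+o(1)}$, and on $Q$ the function $S$ depends only on the points in $Q^+$. Let $P_\rho$ refer to the sample with subdensity $\rho1_{Q^+}$, and put

$$F_\rho(y)=P_\rho\{\max_QS\ge y\}.$$

The cube $B_0$ contains at least $c/|Q|$ disjoint translates of $Q^+$. By Lemma 1,

$$P\{\max_{B_0}S<y\}\le\exp(-cF_b(y)/|Q|).\tag{2.9}$$

Apply Lemma 3 to $S(0)$ under $P_b$, for which $\Psi=\sum_{j>J}\log(1+b\varphi_j)$. For $\lambda\le L/2$ we have $\varphi_j\le\kappa\lambda e^\lambda/W\to0$, so $\Psi\ge(1-o(1))b\Lambda$. For larger $\lambda$ we have $\Psi(\lambda)/\lambda\ge\Psi(L/2)/(L/2)$. Hence $t_*\ge(1-o(1))t-2$, and there is a constant $t_0$ such that

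$$F_b((1-2\gamma)t)\ge\tfrac12n^{-1+\gamma/4}\qquad\text{if }t\ge t_0.\tag{2.10}$$

Consider first those $n$ for which $\ell(b)-\ell(a)\ge8\gamma\ell$. We have $\sum_{x\in\Gamma}\sum_{j>J}P\{Z_j(x)>0\}\le n^{1+\eta+o(1)}$. By (2.4), (2.8) and Lemma 2, it follows that $\sup_AS\le(1+\gamma)t(a)+3$ with probability $1-O(n^{-\gamma/2})$. By (2.9) and (2.10), $\max_{B_0}S\ge(1-2\gamma)t-t_0$ with probability $1-O(1/n)$. Together with (2.5) these give

$$\sup_AT_n<(1-6\gamma)\ell W,\qquad\sup T_n\ge(1-3\gamma)\ell W.$$

So we may take $U_n=(1-6\gamma)\ell W$ and $\sigma_n=\gamma$.

For the rest of the proof assume $\ell(b)-\ell(a)<8\gamma\ell$. By (2.7) and concavity, for small $\gamma$,

$$t\ge\ell/2,\qquad n/W=O(\gamma)t,\qquad t(2b)\le(1+O(\gamma))t.\tag{2.11}$$

*Step 4. Deletion of points.* Put $q_0=a_1/a_2$. We claim that if $0<q\le q_0$ and $y\ge(1-3\gamma)t$, then every sample with a subdensity $g'\le qa_2$ satisfies

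$$P\{\sup_{R^m}S\ge y\}\le Cq^{ct}F_{a_2}(y)/|Q|+n^{-\gamma/2},\tag{2.12}$$

with constants independent of $q$, $y$ and $g'$.

Call a $P_{a_2}$-sample *good* if its number of points $N$ is at most $n^{2\eta}$ and

$$\sum_{j>J}\max(Z_j(x),Z_j(x'))\le(1+\gamma)t(2b)+2\qquad\text{for all }x,x'\in Q.\tag{2.13}$$

The right side is at most $(1+O(\gamma))t$. For fixed $x,x'$ the left side satisfies (2.8) with $\rho=2b$. By Lemma 2, only $n^{2\eta+o(1)}$ pairs of lattice points need be examined. Also $N$ is binomial with mean at most $n^{\eta+o(1)}$, so $P_{a_2}\{N>n^{2\eta}\}\le n^{-5}$. Therefore

$$E_{a_2}[N;\text{ not good}]/|Q|\le n^{3\eta-\gamma+o(1)}.\tag{2.14}$$

The left side of (2.12) is at most $|Q|^{-1}\int P\{\max_{Q+z}S\ge y\}\,dz$. After translation by $-z$, the points in $Q^++z$ can be obtained from a $P_{a_2}$-sample by keeping $Y_j$ with probability $q_j=g'(z+Y_j)/a_2$. Here $q_j\le q$ and $\int q_j\,dz\le1/a_2$.

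Condition on the $P_{a_2}$-sample. If its maximum on $Q$ is below $y$, it contributes nothing. If it is not good, bound the conditional probability by $\sum q_j$, integrate in $z$, and use (2.14). This gives the last term of (2.12).

Otherwise let $x^*$ maximize its sum $S$ on $Q$, and put $z_j=Z_j(x^*)$. By (2.13),

$$\sum z_j\le(1+O(\gamma))t,\qquad\sum(Z_j(x)-z_j)_+\le O(\gamma)t\quad(x\in Q).$$

Let $Z'$ be the sum of the $z_j$ over the points kept. The kept points can reach the level $y$ on $Q$ only if $Z'\ge y'+1$, where $y'=(1-O(\gamma))t$. For small $\gamma$ we have $EZ'\le\sqrt q\,y'$. Chernoff's bound then gives

$$P\{Z'\ge y'\}\le(\sqrt q\,e^{1-\sqrt q})^{y'}\le q^{ct}.$$

It follows that

$$P\{Z'\ge y'+1\}\le\frac{E[Z';Z'\ge y'+1]}{y'}\le\frac{q^{ct}}{y'}\sum q_jz_j.$$

The integral of the right side in $z$ is at most $Cq^{ct}$. This proves (2.12).

*Step 5. Insertion of a point.* Let $u=\sup\{y:F_b(y)\ge t|Q|\}$. By (2.10) and Lemma 2, $(1-2\gamma)t\le u\le L^{m+2}$. By left continuity of $F_b$ and (2.9),

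$$P\{\max_{B_0}S<u\}\le e^{-ct},\qquad F_b(y)<t|Q|\quad(y>u).\tag{2.15}$$

Let $N^*$ count the $j\in(J,n]$ with $w_j\ge L^{-2}$. Taking $\lambda=2L/t$ in the definition of $t$ and using (2.6), we get

$$t\le t/2+b\kappa(2n+N^*e^{2L/t})/W.$$

By (2.11), $N^*\ge We^{-2L/t}=n^{1-o(1)}$.

A $P_b$-sample arises from a $P_{a_2}$-sample by inserting each absent point independently, with a constant density at least $b-a_2$ on $Q^+$. If $N\le n^{2\eta}$, at least $N^*/2$ of the indices just counted are absent. Each of them, with probability at least $c/W$, lands close enough to the maximizer $x^*$ to add $L^{-2}/2$ or more to $S(x^*)$. At least one does so with probability at least $ce^{-2L/t}$. By (2.15),

$$F_{a_2}(u-L^{-2}/4)\le Ce^{2L/t}\,t|Q|+n^{-5}.\tag{2.16}$$

*Step 6. Change of scale.* For a large constant $C_0$ put

$$s=(a/a_1)^{1/m},\qquad R=e^{C_0(1+L/t^2)},\qquad\zeta=(RL^{m+5})^{-p},\qquad\sigma=\zeta L^{-3}.$$

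Then $\sigma=n^{-o(1)}$. Suppose that the sample with subdensity $g$ has $S(x)\ge u-\sigma$ at some $x$. Put $y_j=(x-Y_j)/h_j$ and

$$G=\sum_{j>J}w_jK(y_j)(1-K(y_j)).$$

Suppose first that $(1-s)G\ge3\sigma$. By (2.3), the contracted sample $(sY_j)$ has sum at least $u+\sigma$ at $sx$. Its subdensity is at most $a_1$. By (2.12) and (2.15), this occurs with probability at most $Ctq_0^{ct}+n^{-\gamma/2}$.

Suppose next that $(1-s)G<3\sigma$. For every $y$,

$$K(Ry)\ge(1-CR\zeta^{1/p})K(y)-K(y)(1-K(y))/\zeta.$$

Indeed, if $1-K(y)>\zeta$ the right side is nonpositive. Otherwise $\|y\|\le C\zeta^{1/p}$ by (2.3), and the Lipschitz property applies.

Thus the dilated sample $(RY_j)$ has sum at least $u-CL^{-3}\ge u-L^{-2}/4$ at $Rx$. Its subdensity is at most $a_2/R$. By (2.12) with $q=1/R$ and (2.16), this occurs with probability at most

$$CtR^{-ct}e^{2L/t}+2n^{-\gamma/2}\le Cte^{-t}+2n^{-\gamma/2},$$

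provided $C_0$ is large enough.

Hence $P\{\sup_AS\ge u-\sigma\}\le Ce^{-ct}$. Combining this with (2.5) and (2.15), we have, outside an event of probability $Ce^{-ct}$,

$$\sup_AT_n<W(a_1\mu+u-2\sigma/3),\qquad\sup T_n\ge W(a_1\mu+u-\sigma/3).$$

Take the first bound as $U_n$, and put $\sigma_n=\sigma/(6L^{m+2})$. Since $t\ge\ell/2$, both (2.1) and (2.2) follow. ∎

## 3. Consistency of a sample mode.

**THEOREM 2.** *Under the assumptions of section 1, $\theta_n\to\theta$ in probability if and only if $(\mathrm H_1)$ holds, that is,*

$$h_n^m\sum_{j=1}^nn^{\varepsilon(h_n/h_j)^m}\to\infty\qquad\text{for every }\varepsilon>0.$$

**COROLLARY 1.** *Under the same assumptions, $nh_n^m\to\infty$ implies $\theta_n\to\theta$ in probability.*

The corollary follows because every term of the sum is at least $1$.

PROOF OF THEOREM 2. Sufficiency follows from Theorem 1 with $\alpha=1$. Suppose now that $(\mathrm H_1)$ fails. We distinguish two cases.

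*Case 1: $\liminf\log W_n/\log n>1$.* Choose $\beta>1$ with $W_j/j^\beta\to\infty$. There are infinitely many $n$ such that $W_j\le W_n(j/n)^\beta$ for all $j\le n$, and we consider only these. Let $J=\lfloor n^s\rfloor$, where $0<s<(\beta-1)/(\beta+1)$. For $J\le i\le n$ put

$$V_i(x)=\sum_{J<j\le i}W_j\tilde K\big((x-X_j)/h_j\big),$$

the truncation being the one belonging to $n$. Then

$$0\le T_i-V_i\le\sigma:=W_n(n^{s+(s-1)\beta}+n^{-2}),\qquad n\sigma=o(W_n).\tag{3.1}$$

If $j<j'$, the $j$-th ball meets the $j'$-th ball with probability at most $Cr^m/W_j$, given $X_{j'}$. Condition on the point of largest index. The probability that $k+1$ balls with indices in $(J,n]$ have a common point is then seen to be at most $n(Cr^mJ^{1-\beta})^k$. Fix $k$ so large that this tends to zero.

Take $\delta$ so small that $B=B(\theta,2\delta)$ has probability at most $1/8$ and has $2^{k+3}$ disjoint translates on which $f\ge f(\theta)/2$. Assume that $\theta_n$ is consistent. We show by induction that

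$$P\{\max V_i>(i-J)\sigma\}\le1/2\qquad(J\le i\le n).\tag{3.2}$$

This is trivial for $i=J$. Let $E_i(B)$ be the event that some $k$ or fewer terms of $V_i$, all with $X_j\in B$, have a sum exceeding $(i-J)\sigma$ somewhere. Keep each point in $B$ with probability $1/2$ and translate. This shows that $P(E_i(B'))\ge2^{-k}P(E_i(B))$ for each of the translates $B'$. If (3.2) holds for $i$, Lemma 1 gives $1/2\le\exp\{-8P(E_i(B))\}$, so $P(E_i(B))\le1/8$.

Suppose that $\max V_{i+1}>(i+1-J)\sigma$. By (3.1), $V_{i+1}(\theta_{i+1})>(i-J)\sigma$. The balls concerned have radii less than $\delta$, so one of the following occurs:

* $E_i(B)$;
* $X_{i+1}\in B$;
* $\|\theta_{i+1}-\theta\|\ge\delta$;
* some $k+1$ of these balls have a common point.

The total probability is at most $1/4+o(1)$, uniformly in $i$. This proves (3.2). But $\max V_n\ge W_n/2>n\sigma$ always, a contradiction.

*Case 2: $\liminf\log W_n/\log n\le1$.* There are $\varepsilon\in(0,1/2]$, $M\ge1$ and infinitely many $n_1$ such that

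$$\sum_{j\le n_1}W^{\varepsilon W_j/W}\le MW\qquad\text{for all }W\ge W_{n_1}.\tag{3.3}$$

To see this, first take $W=W_{n_1}$. If $W\le n_1^2$, then (3.3) follows from the failure of $(\mathrm H_1)$ at $2\varepsilon$. If $W>n_1^2$, the sum is at most $n_1W^{1/2}\le W$. Finally, the left side decreases in $W$ for $W\ge e$.

Fix an integer $k\ge2$, to be chosen below. Let $n$ be the first integer after $n_1$ with $N:=n-n_1\ge W_n^{1-1/k}$. It exists by the hypothesis of this case. Put $W=W_n$, so that $W\le n^2$. By minimality,

$$N\le W^{1-1/k}+1,\qquad w_j\ge((j-n_1)/N)^2\quad(n_1<j\le n).\tag{3.4}$$

Call $j\in(n_1,n]$ *heavy* if $w_j\ge1/k$. The other indices form an initial segment $1,\dots,n_2$. By (3.3) and (3.4),

$$\sum_{j\le n_2}W^{\varepsilon w_j}\le(M+2)W,\qquad n\le(M+2)W.$$

Let $S'=\sum_{j\le n_2}Z_j$, let $S''$ be the sum over the heavy indices, and put $\mu=\kappa f(\theta)n_2/W$. Then $ES'\le\mu$ everywhere, and $ES'\ge\mu-1/10$ on a fixed cube $B_0$ about $\theta$.

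For $\lambda=\pm s\log W$ with $0<s\le\varepsilon/2$,

$$\log Ee^{\lambda(S'(x)-ES'(x))}\le\frac{C\lambda^2}W\sum_{j\le n_2}w_jW^{\varepsilon w_j/2}\le C's^2\log W.$$

Here we used $w_j\log W\le(2/\varepsilon)W^{\varepsilon w_j/2}$. A small fixed $s$ therefore gives $c_1>0$, independent of $k$, such that

$$P\{|S'(x)-ES'(x)|\ge y\}\le2W^{-c_1y}\qquad(y\ge1/10).\tag{3.5}$$

We choose $k>4/c_1$.

We first bound the global maximum from below. Fix a small $\tau>0$ and place at least $cW$ disjoint cubes of side $\tau h_n$ in $B_0$. Each receives $k$ or more of the last $\lfloor\tau N\rfloor$ points with probability at least $c(N/W)^k\ge c/W$. By Lemma 1, some cube does so with probability at least a constant $c_0>0$.

If $\tau$ is small enough, (3.4) shows that these points are heavy and that $S''\ge k-1/10$ at the centre of the first such cube. Since $S'$ is independent of the heavy points, (3.5) gives

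$$P\{\max T_n/W\ge\mu+k-3/10\}\ge c_0-o(1).\tag{3.6}$$

We next bound $T_n$ near $\theta$. Choose $r_0$ with $K\le1/10$ outside $B(0,r_0)$. The probability that $k$ heavy points satisfy $\|x-X_j\|\le r_0h_j$ for a common $x\in B(\theta,2\delta)$ is at most

$$C\delta^mN^kW^{1-k}\le C'\delta^m,$$

with $C'$ independent of $\delta$. Exclude this event.

There are $W^{1+o(1)}$ points $x\in\Gamma\cap B(\theta,2\delta)$. The number $\nu(x)$ of heavy balls containing $x$ satisfies $P\{\nu(x)\ge i\}\le W^{-i/k+o(1)}$ for fixed $i$. So, with probability tending to one, $\nu(x)\le k$ at all these points. Then $S''(x)\le\min(\nu(x),k-9/10)$.

If $\nu(x)=i$, the inequality $S'(x)+S''(x)\ge\mu+k-1/2$ now requires $S'(x)-\mu\ge(k-i+1)/4$. By independence and (3.5), the probability that this happens at one of these lattice points is at most

$$\sum_{i=0}^kW^{(k-i)/k-c_1(k-i+1)/4+o(1)}\to0.$$

By Lemma 2, $T_n/W\le\mu+k-1/2+o(1)$ on $B(\theta,\delta)$ with probability at least $1-C'\delta^m-o(1)$. Comparing with (3.6), we get

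$$P\{\|\theta_n-\theta\|\ge\delta\}\ge c_0-C'\delta^m-o(1)$$

along our sequence of $n$. For small $\delta$ this excludes consistency. ∎

## 4. Strong consistency of a sample mode.

**THEOREM 3.** *Under the standing assumptions of section 1, $(\mathrm H_{2/3})$ implies $\theta_n\to\theta$ almost surely. If the bandwidths also satisfy* (1.2), *then $(\mathrm H_{2/3})$ is necessary for this convergence.*

PROOF. *Sufficiency.* Apply Theorem 1 with $\alpha=2/3$. For large $i$ and $2^i\le n<2^{i+1}$, (2.1) gives $\sigma_n\ge\sigma_*:=\exp(-i^{1/3})$ and $\ell_n\ge\omega_ii^{1/3}$, where $\omega_i\to\infty$.

Group these $n$ according to the integer part of $\log U_n/\log(1+\sigma_*)$. There are at most $Ci\exp(i^{1/3})$ groups. Let $n'$ and $n''$ be the first and last members of a group. Outside an event of probability $C\exp(-c\omega_ii^{1/3})$, every member $n$ satisfies

$$\sup_AT_n\le\sup_AT_{n''}<U_{n''}\le(1+\sigma_*)U_{n'}\le\sup T_{n'}\le\sup T_n,$$

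and hence $\theta_n\notin A$. The exceptional probabilities are summable over all groups and all $i$. The Borel–Cantelli lemma completes this part.

*Necessity.* By (1.2), there are $\beta_1,\beta_2>0$ such that, for large $j\le j'$,

$$(j'/j)^{\beta_1}\le W_{j'}/W_j\le(j'/j)^{\beta_2}.\tag{4.1}$$

Put $D_n=\log(W_n/n)$. Bound the sum in $(\mathrm H_\alpha)$ above by $n$ times its last term, and below by the terms with $j\ge n/2$. This shows that

$$(\mathrm H_\alpha)\iff\limsup D_n/(\log n)^\alpha\le0.\tag{4.2}$$

Suppose that $(\mathrm H_{2/3})$ fails. By Theorem 2 we may assume that $(\mathrm H_1)$ holds.

*Step 1. Choice of sample sizes.* For some $\varepsilon>0$ there are arbitrarily large $n_0$ with $D_{n_0}\ge\varepsilon(\log n_0)^{2/3}$. Put $k=\lceil(\log n_0)/D_{n_0}\rceil+1$. Let $n$ be the first index after $n_0$ with $D_n\le(\log n)/(k-\frac12)$; it exists by (4.2) with $\alpha=1$. Write $W=W_n$ and $D=L/(k-\frac12)$.

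As $n_0\to\infty$ we have $k\to\infty$, $k\le CL^{1/3}$ and, by (4.1), $D_n=D+o(1)$. Hence

$$D/k\ge c_1\max(k,L^{1/3}),\qquad n(n/W)^{k-1}=e^{D/2+o(D)},\qquad n(n/W)^k=e^{-D/2+o(D)}.\tag{4.3}$$

In particular $k\log L=o(D)$, while $D=o(L)$. Put

$$\varepsilon_1=\frac1{8(\beta_2+m+1)},\qquad\tau=e^{-\varepsilon_1D/k},\qquad n_1=\lfloor\tau n\rfloor,\qquad n_2=\lfloor\tau^kn\rfloor.$$

Then $k\tau\to0$. We use the truncation and the balls belonging to the sample size $2n$.

*Step 2. Three likely events.* Each of the following has probability tending to one.

(a) No point lies in $k+1$ balls with indices in $(n_2,2n]$, of which at least $k$ exceed $n_1$.

(b) $\sup T_{n_1}\le W/4$ and $\sup T_{n_2}\le\sigma:=We^{-c_2D}$, where $c_2=\frac12\min(\beta_1\varepsilon_1,1)$.

(c) No $k$ of $X_1,\dots,X_{2n}$ lie in a ball of radius $e^{-D/k}h_{2n}$.

For (a), condition on the point of largest index, as in section 3. By (4.1) and (4.3), the failure probability is at most

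$$2n\,(Cr^m\tau^{-\beta_2}n/W)^{k-1}\,(Cr^m\tau^{-k\beta_2}n/W)\le e^{-D/4+o(D)}.$$

For (c) it is at most $2n(Ce^{-D/k}n/W)^{k-1}\le e^{-D/2+o(D)}$. For (b), apply Lemma 2 at the sample sizes $i=n_1,n_2$. It gives $\sup T_i\le2L^{m+2}\max(W_i,i)$ with probability tending to one, and (b) follows from (4.1) and (4.3).

*Step 3. Blocks of observations.* Let $B=B(\theta,2\delta)$ and $B'=B(\theta',2\delta)$, where $\|\theta'-\theta\|=5\delta$. Fix $s<1$ so close to $1$, and $\delta$ so small, that $\inf_Bf>0$ and

$$\rho:=s^m\inf_{B'}f/f(\theta)\ge e^{-\varepsilon_1c_1/2}.$$

The interval $(n,2n]$ contains at least $1/(2\tau)$ disjoint blocks of $n_1$ consecutive indices. Fix a block, with last index $l$. The estimates below are uniform over the blocks.

Let $V(B)$ be the largest value of $\sum_{j\in I}W_jK((x-X_j)/h_j)$, taken over all $x$ and all sets $I$ of $k$ indices of the block whose points lie in $B$. Put $V(B)=0$ if there is no such set. Define $V(B')$ likewise, and let $u$ be a median of $V(B)$.

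Place at least $cW$ disjoint cubes of side $\tau^2h_l$ in $B$. Each receives $k$ or more of the last $\lfloor\tau^2n\rfloor$ points of the block with probability at least $(c\tau^{2+2m}n/(kW))^k$. By (4.3), these probabilities add up to at least $e^{D/4-o(D)}$. By Lemma 1, some cube does so with probability tending to one. Evaluating at its centre, and using (4.1) and the Lipschitz property, we obtain

$$u\ge k(1-C\tau^2)W_l=(k-o(\tau))W_l.\tag{4.4}$$

We claim that, on (a) and (b),

$$\sup_{B(\theta,\delta)}T_l\le\max(u,V(B))+2\sigma.\tag{4.5}$$

Let $x\in B(\theta,\delta)$. If $x$ lies in fewer than $k$ balls with indices in $(n_1,l]$, then $T_l(x)\le(k-\frac12)W_l<u$.

Otherwise $x$ lies in exactly $k$ of them, and in no other ball with index in $(n_2,l]$. Then $T_l(x)$ exceeds the sum of these $k$ terms by at most $2\sigma$, and the $k$ centres lie in $B$. If all $k$ indices are in the block, the sum is at most $V(B)$. If one precedes the block, the sum is at most $(k-c\tau)W_l<u$, by (4.1) and (4.4). This proves (4.5).

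*Step 4. A higher peak in $B'$.* Keep each point of the block that lies in $B$ with probability $\rho$, and apply the map $x\mapsto\theta'+s(x-\theta)$. The resulting sample has subdensity at most $f1_{B'}$.

Suppose that $V(B)\ge u$ and that (c) holds. Let $(I,x)$ attain $V(B)$, and put $y_j=(x-X_j)/h_j$. By (4.4), $K(y_j)\ge1/2$ for all $j\in I$. By (c) and (4.1), $\|y_j\|\ge ce^{-D/k}$ for some $j\in I$. By (2.3), the map increases the sum over $I$ by at least $cWe^{-pD/k}$. This exceeds $3\sigma$, because $k\to\infty$.

All points of $I$ are kept with probability $\rho^k$. Hence $P\{V(B')\ge u+3\sigma\}\ge\rho^k/3$. Lemma 1, applied to this event and to $\{V(B)>u\}$, now gives

$$P\{V(B)\le u,\ V(B')\ge u+3\sigma\}\ge\rho^k/6.$$

These events are independent for different blocks, and $\rho^k/\tau\ge e^{\varepsilon_1c_1k/2}\to\infty$. So, with probability tending to one, one of them occurs together with (a) and (b). For that block, (4.5) and $\sup T_l\ge V(B')$ show that $\theta_l\notin B(\theta,\delta)$. Therefore $\limsup\|\theta_n-\theta\|\ge\delta$ almost surely. ∎

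By (4.2), the two criteria take a simple form for regular bandwidths.

**COROLLARY 2.** *Under the standing assumptions and* (1.2), *$\theta_n\to\theta$ in probability if and only if $n^{1+\varepsilon}h_n^m\to\infty$ for every $\varepsilon>0$. The convergence is almost sure if and only if $nh_n^m\exp\{\varepsilon(\log n)^{2/3}\}\to\infty$ for every $\varepsilon>0$.*

## 5. Comparison with estimation of the density.

We return to the normalization $\int K=1$. Let $h_n^m=n^{-1}\exp\{-(\log n)^\beta\}$ with $0<\beta\le1$. This sequence satisfies (1.2), so Corollary 2 gives the following.

| | $0<\beta<2/3$ | $2/3\le\beta<1$ | $\beta=1$ |
|---|---|---|---|
| $\theta_n\to\theta$ in probability | yes | yes | no |
| $\theta_n\to\theta$ almost surely | yes | no | no |

In all three ranges $\hat f_n$ fails as an estimate of $f$, since $\sup\hat f_n\ge K(0)/(nh_n^m)\to\infty$. Moreover $\sum h_j^m<\infty$. If $K$ has compact support, the Borel–Cantelli lemma therefore gives $\hat f_n(x)\to0$ almost surely at every fixed $x$, including $x=\theta$.

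Without a regularity assumption, $(\mathrm H_1)$ is not equivalent to any lower bound on the size of $h_n$. Put $n_i=2^{2^i}$ and $h_n^m=1/n_i$ for $n_i\le n<n_{i+1}$. At $n=n_i$ we have $(h_n/h_j)^m\le n^{-1/2}$ for $2\le j<n$. The expression in Theorem 2 with $\varepsilon=1$ thus stays bounded along this subsequence, and $\theta_n$ is inconsistent. The smaller bandwidths $h_n^m=1/n$ give almost sure convergence by Corollary 2. The same example shows that the condition of Corollary 1 cannot be relaxed to $\liminf nh_n^m>0$.

## References

[1] I. Bayramoglu (2026), Minimum-spacing midpoints and their application to mode estimation, arXiv:2612.18415.

[2] H. I. Davies (1973), Strong consistency of a sequential estimator of a probability density function, Bull. Math. Statist., Vol. 15, pp. 49–54.

[3] P. Deheuvels (1974), Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité, C. R. Acad. Sci. Paris Sér. A, Vol. 278, pp. 1217–1220.

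[4] L. Devroye (1979), On the pointwise and the integral convergence of recursive kernel estimates of probability densities, Utilitas Math., Vol. 15, pp. 113–128.

[5] K. Joag-Dev and F. Proschan (1983), Negative association of random variables, with applications, Ann. Statist., Vol. 11, pp. 286–295.

[6] C. McDiarmid and T. Müller (2011), On the chromatic number of random geometric graphs, Combinatorica, Vol. 31, pp. 423–488.

[7] A. Mokkadem, M. Pelletier and B. Thiam (2011), Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function, J. Probab. Stat., Article ID 564297.

[8] E. Parzen (1962), On estimation of a probability density function and mode, Ann. Math. Statist., Vol. 33, pp. 1065–1076.

[9] M. Penrose (2003), Random Geometric Graphs, Oxford University Press.

[10] J. P. Romano (1988), On weak convergence and optimality of kernel density estimates of the mode, Ann. Statist., Vol. 16, pp. 629–647.

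[11] C. T. Wolverton and T. J. Wagner (1969), Asymptotically optimal discriminant functions for pattern classification, IEEE Trans. Information Theory, Vol. IT-15, pp. 258–265.

[12] H. Yamato (1971), Sequential estimation of a continuous probability density function and mode, Bull. Math. Statist., Vol. 14, No. 3–4, pp. 1–12.
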